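# Cut Distance Characterizes Reward-Free Reinforcement Learning with CVaR and Random Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning (RL), one exploration phase must support near-optimal planning for all reward functions at once. Ni, Liu and Lai (2024) showed that this is possible for Conditional Value-at-Risk (CVaR) in tabular environments. We determine what the task requires in an arbitrary class of finite episodic Markov decision processes with at least two actions.

Suppose rewards may be random with known laws. Then the minimax error of reward-free CVaR planning at any level $\tau<1$ equals the minimax error of estimating the dynamics in *cut distance*, up to factors that depend only on $\tau$ and the horizon $H$. An analogous equivalence holds for every spectral risk measure with bounded spectrum, except the mean. It holds for the mean too once a stop action is added. Hence any risk-neutral reward-free algorithm that handles a stop action solves the CVaR problem from the same data, with its error multiplied by $O(H^2/\tau)$. Without that action, the risk-neutral problem can be exponentially easier.

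For deterministic rewards with a stop action, we characterize each level $\tau$ by a truncated distance. We also give an algorithm that uses $\tilde O(\kappa SAH^4/(\epsilon^2\tau^2))$ episodes, where $\kappa\le S$ is the state coverability. For $2\le\kappa\le\tau S$, small $\epsilon$, and $S,H$ not too small, this is optimal up to $H^2$ and logarithms. All results concern samples, not running time.

## 1. Introduction

An RL agent has to explore before it can act well, and repeating the exploration for each new reward function is wasteful. Reward-free RL (Jin et al., 2020) asks for one dataset that serves all rewards. With $S$ states, $A$ actions and horizon $H$, the risk-neutral problem takes $\tilde\Theta(S^2AH^3/\epsilon^2)$ episodes (Kaufmann et al., 2021; Ménard et al., 2021; Ridel & Cohen, 2026). Structured environments can be much cheaper (Chen et al., 2022; Xie et al., 2023; Al-Marjani et al., 2023).

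In safety-critical applications the mean return is often replaced by a risk measure such as CVaR (Bäuerle & Ott, 2011; Wang et al., 2023; Chen, 2026). Ni et al. (2024) introduced the reward-free CVaR problem. They proved an upper bound of $\tilde O(S^2AH^4/(\epsilon^2\tau^2))$ episodes and a lower bound of $\Omega(S^2AH^2/(\epsilon^2\tau))$. The lower bound embeds risk-neutral reward-free RL in the CVaR problem.

These worst-case bounds do not say what a risk-sensitive agent needs to know, because with order $S^2A$ episodes one can learn the whole transition kernel. Other work bears on the question without settling it. Learning trajectory laws in total variation is sufficient, even for non-Markovian rewards (Chen et al., 2022; Lin & Zhang, 2024). Matching expected values is insufficient, while matching all return laws exactly is sufficient (Kastner et al., 2023). Wang et al. (2025) reduce risk-sensitive RL to risk-neutral RL in an augmented process, but that process depends on the reward. Richens et al. (2025) recover the transitions of a communicating environment from an agent that achieves temporal-logic goals. We study the following question:

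*In an arbitrary class of environments, what must be learned for risk-sensitive reward-free planning, and how does the answer depend on the risk measure?*

The answer is the probabilities of the events $\{s_h\in B,\ s_{h+1}\in C\}$ under Markov policies. The resulting distance between kernels is a controlled version of the cut norm of Frieze & Kannan (1999).

**Contribution:** Throughout, a planner must succeed for all rewards simultaneously, and it outputs only a policy.

1. For random rewards with known laws, reward-free CVaR planning at any $\tau<1$ is equivalent to estimation in cut distance (Theorem 4.1). This holds for every model class and every way of collecting data. The two errors are linearly related, with constants independent of $S$ and $A$. The theorem covers all spectral risk measures with bounded spectrum other than the mean.
2. Risk-neutral reward-free RL with a stop action is equivalent to the same estimation problem. This gives a reduction in the direction opposite to that of Ni et al. (Corollary 4.2).
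3. For deterministic rewards with a stop action, we characterize every level $\tau$ (Theorem 4.6). Up to factors polynomial in $H$ and the inverse levels, difficulty increases strictly with $\tau$ on $(0,1/2]$ and is constant on $[1/2,1]$.
4. One factor $S$ in the upper bound of Ni et al. can be replaced by the state coverability $\kappa$ (Theorem 4.5). For $2\le\kappa\le\tau S$, under the size conditions of Theorem 5.1, the resulting dependence on $\kappa,S,A,\epsilon,\tau$ is optimal up to logarithms. In particular, $\tau^{-2}$ is necessary in this regime.

**Challenges:** 1). Cut distance tests only Markov policies and only two steps, and it can be far smaller than total variation. A risk-sensitive policy remembers its accumulated reward, which can encode its whole history. We handle this by writing the optimal value as an integral, over the accumulated reward, of bounded functions of the state. 2). For the converse we see only policies, and these may learn during the episode. We therefore use only the first action. We design lotteries for which this one decision reveals a correlation at a later step, with a sensitivity that is uniform over environments.

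**Outline:** Sections 2 and 3 set up the problem. Section 4 states the equivalences and the algorithm. Section 5 gives lower bounds, Section 6 gives separating examples, and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminaries

We consider episodic Markov decision processes (MDPs) with a finite state space $\mathcal S$ of size $S$, a finite action space $\mathcal A$ of size $A\ge2$, a horizon $H\ge2$ and a fixed initial state $s_1$. A *kernel* is a family $P=(P_h(\cdot|s,a))_{h<H}$. We write $P_hf(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$ and $x\wedge y=\min\{x,y\}$.

A *lottery* is a finitely supported law on $[0,1]$. A *reward function* $r$ assigns a lottery $r_h(s,a)$ to each step, state and action. The agent receives and observes an independent draw from it. The reward function is *deterministic* if all its lotteries are point masses. Ni et al. (2024) use deterministic rewards, and Wang et al. (2023) use random rewards with known laws. The return $G\in[0,H]$ is the sum of the rewards received.

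Policies may be randomized and history-dependent. The trajectory law of $\pi$ is $P^\pi$, and $\Pi$ is the set of deterministic Markov policies.

For $X\in[0,H]$ and $\tau\in(0,1]$,
$$\mathrm{CVaR}_\tau(X)=\max_{b\in[0,H]}\mathbb E\big[b-\tau^{-1}(b-X)^+\big]=\frac1\tau\int_0^\tau F_X^{-1}(v)\,dv .$$
The case $\tau=1$ is the mean. We work with a generalization of the first formula.

**Definition 2.1.** A functional $\rho$ of laws on $[0,H]$ is *$\Lambda$-admissible* if $\rho(0)=0$, if $\rho(X+c)=\rho(X)+c$ whenever both sides are defined, and if
$$\rho(X)=\sup_{u\in\mathcal U}\mathbb E\,u(X)$$
for a family $\mathcal U$ of nondecreasing $\Lambda$-Lipschitz functions on $[0,H]$. It is *non-additive* if $\rho(X+Y)\ne\rho(X)+\rho(Y)$ for some independent $X,Y$ with values in $[0,1/4]$.

An admissible $\rho$ respects stochastic dominance, is convex in the law, and is $\Lambda$-Lipschitz in the Wasserstein distance $W_1$. CVaR is $1/\tau$-admissible. A spectral risk measure $\int\mathrm{CVaR}_\alpha\,m(d\alpha)$ (Acerbi, 2002) has *bounded spectrum* if $\Lambda=\int\alpha^{-1}m(d\alpha)$ is finite. It is then $\Lambda$-admissible, as one sees by choosing a threshold $b$ for each $\alpha$.

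**Lemma 2.2.** *A positively homogeneous admissible $\rho$ is either the mean or non-additive.*

*Proof.* Suppose that additivity holds on $[0,1/4]$. Let $\bar X_k$ be the average of $k$ independent copies of $X\in[0,1/4]$. Then $\rho(\bar X_k)=k\rho(X/k)=\rho(X)$, while $\rho(\bar X_k)\to\mathbb EX$ by the Lipschitz property. Homogeneity extends $\rho(X)=\mathbb EX$ to $[0,H]$. ∎

**Stop Action:** The *stop extension* $P^{\rm stop}$ has one extra action, which leads from every state to a new absorbing state $\dagger$. Rewards may be assigned to the new action and state.

## 3. Problem Statement

**Definition 3.1.** A *planner* maps reward functions to policies. It is *$\epsilon$-good for $(P,\rho)$* if, for every reward function, the value $\rho(G)$ of its policy under $P$ is within $\epsilon$ of the optimum.

**Definition 3.2.** The *cut distance* between two kernels is
$$d_\square(P,P')=\max_{\pi\in\Pi,\ h<H,\ B,C\subseteq\mathcal S}\big|P^\pi(s_h\in B,\,s_{h+1}\in C)-P'^{\,\pi}(s_h\in B,\,s_{h+1}\in C)\big| .$$

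Let $\mathcal M$ be any class of kernels. An *experiment* assigns to each $P\in\mathcal M$ the law of a dataset. Datasets take countably many values and include any random seed. Online exploration, offline data and simulator access all define experiments. So does an algorithm for $P^{\rm stop}$, which can be run in $P$ by discarding the rest of an episode after a stop.

Fix a class, an experiment and $\delta\in(0,1)$.

**Definition 3.3.** Each quantity below is the infimum of those $\epsilon$ for which some function of the dataset achieves the stated goal with probability at least $1-\delta$, for every $P\in\mathcal M$.

- $\mathrm{err}_\rho$: output a planner that is $\epsilon$-good for $(P,\rho)$.
- $\mathrm{err}^{\rm stop}_\tau$: output a planner that is $\epsilon$-good for $(P^{\rm stop},\mathrm{CVaR}_\tau)$ on deterministic rewards.
- $\mathrm{est}(d)$, for a distance $d$: output a kernel $\hat P$ with $d(P,\hat P)\le\epsilon$.

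Our inequalities between these quantities hold for each experiment separately. They therefore also hold for the minimax errors, obtained by optimizing over all exploration algorithms with $n$ episodes.

## 4. Main Results

**Theorem 4.1.** *For every class, experiment and $\delta$, and every $\Lambda$-admissible $\rho$, the following hold.*

*(a)* $\mathrm{err}_\rho\le 8\Lambda H^2\,\mathrm{est}(d_\square)$.

*(b) If $\rho$ is non-additive, then $\mathrm{est}(d_\square)\le C_\rho\,\mathrm{err}_\rho$. The constant depends only on the restriction of $\rho$ to laws on $[0,1]$. For $\mathrm{CVaR}_\tau$ with $\tau<1$, one can take $C_\rho=512/(1-\tau)$.*

*(c)* $\frac18\,\mathrm{est}(d_\square)\le\mathrm{err}^{\rm stop}_1\le8H^2\,\mathrm{est}(d_\square)$.

Combining the three parts gives two reductions that need no additional samples.

**Corollary 4.2.** *If $\rho$ is admissible and non-additive, and $\rho'$ is $\Lambda'$-admissible, then*
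$$\mathrm{err}_{\rho'}\le8\Lambda'H^2C_\rho\,\mathrm{err}_\rho\qquad\text{and}\qquad\mathrm{err}_{\rho'}\le64\Lambda'H^2\,\mathrm{err}^{\rm stop}_1 .$$

By Lemma 2.2, all spectral risk measures with bounded spectrum, other than the mean, thus have the same minimax error on every class, up to factors depending on $H$ and the measures.

### 4.1. Exploration Phase

We first show what any successful exploration must reveal.

**Theorem 4.3.** *Let $\rho$ be admissible and non-additive. If one planner is $\epsilon$-good for both $(P,\rho)$ and $(P',\rho)$, then $d_\square(P,P')\le C_\rho\epsilon$, with $C_\rho$ as in Theorem 4.1.*

*Proof.* See Appendix A. ∎

The proof reads probabilities off either-or decisions, as Richens et al. (2025) do. Here the objectives are ordinary sums of rewards, and no reachability assumption is made.

### 4.2. Planning Phase

Given an estimate $\hat P$, define the planner $\mathrm{PLAN}(\hat P)$ as follows. For each $u\in\mathcal U$, maximize $\mathbb E\,u(G)$ under $\hat P$ by dynamic programming on the state and the accumulated reward. Choose the $u$ with the largest optimal value and return its greedy policy. We may take $\mathcal U$ to be uniformly closed, so a maximizer exists by the Arzelà–Ascoli theorem. For CVaR, this is the value iteration of Bäuerle & Ott (2011), called CVaR-VI by Ni et al. (2024).

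**Theorem 4.4.** *Let $\rho$ be $\Lambda$-admissible and $\epsilon=8\Lambda H^2d_\square(P,\hat P)$. Then $\mathrm{PLAN}(\hat P)$ is $\epsilon$-good for $(P,\rho)$, and $\mathrm{PLAN}(\hat P^{\rm stop})$ is $\epsilon$-good for $(P^{\rm stop},\rho)$.*

*Proof.* See Appendix B.1. ∎

Closeness on rectangles is known to fool tests with small memory, at a cost that grows with the number of memory states (Impagliazzo et al., 1994). Theorem 4.4 has no such cost, although the memory is a real number.

*Proof of Theorem 4.1.* Part (a) and the upper bound in (c) follow from Theorem 4.4. For (b), take the planner produced from the data and output any kernel for which it is $\epsilon$-good. On the success event the true kernel is one such kernel, so Theorem 4.3 applies. The lower bound in (c) follows in the same way from Lemma A.2 with $\tau=1$. ∎

### 4.3. Exploration under Coverability

The *state coverability* of $P$ (cf. Xie et al., 2023) is
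$$\kappa=\max_h\sum_s\max_{\pi\in\Pi}P^\pi(s_h=s)\in[1,S].$$
For example, $\kappa\le c$ if all transition probabilities are at most $c/S$.

For functions $e_h:\mathcal S\times\mathcal A\to[0,1]$, define $W_H^{P,e}=0$ and
$$W^{P,e}_h(s)=1\wedge\max_a\big[e_h(s,a)+P_hW^{P,e}_{h+1}(s,a)\big].\tag{1}$$
This is the error recursion of Kaufmann et al. (2021) and Ni et al. (2024). Their bonuses allow an error of order $\sqrt{S/n_h(s,a)}$ at every pair, where $n_h(s,a)$ is the visit count. Our planning analysis tests all states against the same function, so the states can share one error budget. We optimize over that budget globally, in the manner of Zanette et al. (2020).

**Algorithm 1** (input: $n,\delta$)

1. Set $\beta=S\log(6A(n+1))+\log(2H/\delta)$.
2. For $t=1,\dots,n$:
   - Compute the counts $n_h^t$ and the empirical kernel $\hat P^t$ from the first $t-1$ episodes. Use the uniform law at unvisited pairs.
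   - Let $\mathcal W^t_h=\{e\in[0,1]^{\mathcal S\times\mathcal A}:\sum_s\max_an_h^t(s,a)e(s,a)^2\le\beta\}$.
   - Let $U^t$ be the maximum of $W_1^{\hat P^t,e}(s_1)$ over $e\in\prod_h\mathcal W_h^t$.
   - Play the greedy policy $\pi^t$ of (1) for a maximizer $e^t$.
3. Return the kernel $\hat P=\hat P^t$ with the smallest $U^t$.

**Theorem 4.5.** *With probability at least $1-\delta$, simultaneously for all $\Lambda$ and all $\Lambda$-admissible $\rho$, the planner $\mathrm{PLAN}(\hat P)$ is $\epsilon$-good for $(P,\rho)$ with*
$$\epsilon=C\Lambda H^2\sqrt{\frac{\kappa SA}{n}}\,\log\frac{SAHn}{\delta},$$
*where $C$ is an absolute constant. For $\mathrm{CVaR}_\tau$, it suffices to collect $\tilde O\big(\kappa SAH^4/(\epsilon^2\tau^2)\big)$ episodes.*

*Proof.* See Appendix B.2. ∎

The algorithm knows neither $\kappa$ nor $\rho$. Up to logarithms its bound is never larger than that of Ni et al., and it is linear in $S$ for bounded $\kappa$. For the mean, Al-Marjani et al. (2023) obtained related coverage-dependent improvements using ellipsoidal confidence regions.

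### 4.4. Varying Risk Tolerances with Deterministic Rewards

With random rewards, Corollary 4.2 makes all levels $\tau<1$ equivalent. With deterministic rewards they separate. A *rectangle* is an event $R=\{s_h\in B_h\text{ for all }h\}$ with $B_h\subseteq\mathcal S$. Define
$$d_\tau(P,P')=\max_{\pi\in\Pi,\ R}\big|\tau\wedge P^\pi(R)-\tau\wedge P'^{\,\pi}(R)\big| .$$

**Theorem 4.6.** *For every class, experiment and $\delta$, and every $\tau\in(0,1]$,*
$$\frac{1}{8\tau}\,\mathrm{est}(d_\tau)\le\mathrm{err}^{\rm stop}_\tau\le\frac{81H^3}{\tau^2}\,\mathrm{est}(d_\tau).$$
*Consequently, $\mathrm{err}^{\rm stop}_{\tau'}\le648H^3(\tau/\tau'^2)\,\mathrm{err}^{\rm stop}_\tau$ whenever $\tau'\le\tau$. For $\tau\ge1/2$,*
$$\tfrac1{24}\,\mathrm{est}(d_\square)\le\mathrm{err}^{\rm stop}_\tau\le16H^2\,\mathrm{est}(d_\square).$$

*Proof.* See Appendix B.3. ∎

Proposition 4.10 of Ni et al. (2024) shows that the data collected by their algorithm at level $\tau$ also serve every larger level. For arbitrary algorithms in the present setting, the implication that always holds runs toward *smaller* levels. Transfer to larger levels can fail below $1/2$, by Proposition 6.1(iii).

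## 5. Lower Bound

**Theorem 5.1.** *Let $S\ge50$, $H\ge2\log_2S+4$, $2\le\kappa\le S$, $\tau\in(0,1]$ and $0<\epsilon\le1/72$. Suppose that an algorithm uses $n$ episodes and, on every kernel of coverability at most $\kappa$, returns with probability at least $1/2$ a planner that is $\epsilon$-good for $\mathrm{CVaR}_\tau$ on deterministic rewards. Then, for an absolute constant $c>0$,*
$$n\ge c\,\frac{SAH^2}{\epsilon^2\tau}\min\Big\{S,\frac\kappa\tau\Big\}.$$

*Proof.* See Appendix C.1. ∎

Following Ni et al., the proof places a hard instance in the style of Jin et al. (2020) behind a branch of probability $\tau$. The additional observation is that this branch can contain order $\kappa/\tau$ controllable states. For $\kappa\le\tau S$, the bound matches Theorem 4.5 up to $H^2$ and logarithms.

The factor $H^2/\tau$ in Theorem 4.4 is also necessary.

**Proposition 5.2.** *Let $\tau\le1/2$, $H\ge5$ and $0<d\le\tau/(8H)$. There are two kernels at cut distance at most $d$ that share no $\epsilon$-good planner for $\mathrm{CVaR}_\tau$ with $\epsilon<(H-1)^2d/(64\tau)$.*

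*Proof.* See Appendix C.2. ∎

## 6. Examples

The following examples place the CVaR problem strictly between risk-neutral planning and estimation in total variation. They also show the role of our hypotheses.

**Proposition 6.1.** *Let $N\ge4$ be a power of two and let $\delta=1/2$.*

*(i) There is a class with $S=O(N)$ and $H=\log_2N+3$ on which exact risk-neutral planning needs no data, while $\mathrm{CVaR}_{1/2}$ planning to accuracy $1/4$ needs at least $N/2-1$ episodes, even for deterministic rewards.*

*(ii) There is a class with $S=N$ and $H=3$ on which $\mathrm{est}(d_\square)\le(N-1)^{-1/2}$ without data. Yet every estimate of the law of $(s_2,s_3)$ from at most $(N-1)/2$ episodes has worst-case expected total variation error at least $1/4$.*

*(iii) Let $0<\tau'<\tau\wedge\frac12$. There is a class with $S=O(N)$ and $H=\log_2N+2$ on which $\mathrm{err}^{\rm stop}_{\tau'}=0$ without data. The same task at level $\tau$, with accuracy $(\tau\wedge\frac12-\tau')/(4\tau)$, needs at least $N/2-1$ episodes.*

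*(iv) Theorem 4.1(b) fails for the mean and for the entropic risk $-\lambda^{-1}\log\mathbb Ee^{-\lambda X}$ with $\lambda>0$. If only deterministic rewards are allowed and no stop action is added, it fails for every admissible $\rho$.*

*Proof.* See Appendix D. ∎

## 7. Conclusion

For random rewards and non-additive admissible risk measures, reward-free RL is statistically equivalent to model estimation in cut distance, and to risk-neutral reward-free RL with a stop action. The factors lost depend only on the horizon and the risk measure.

Our reductions use a guarantee that holds for all rewards at once, and they need not run in polynomial time. We have not characterized restricted reward classes, deterministic rewards without a stop action, or risk measures outside Definition 2.1.

## A. Proof of Exploration Phase

### A.1. The First Action

A *probe* is a family of lotteries $q_h(s)$, $2\le h\le H$, such that the largest possible payoffs of the steps sum to at most $1/2$. Fix a probe and $\pi\in\Pi$. Let $Z^a$ be the total probe payoff when the agent plays $a$ first and then follows $\pi$. Put $a^*=\pi_1(s_1)$ and $Z=Z^{a^*}$. For an independent lottery $L$ on $[0,1/2]$, define
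$$D_P(L)=\rho_P(L+Z)-\max_{a\ne a^*}\rho_P(Z^a),$$
where the subscript indicates the kernel. This number lies in $[-1/2,1]$.

**Lemma A.1.** *If $\rho$ is admissible and one planner is $\epsilon$-good for both $P$ and $P'$, then $|D_P(L)-D_{P'}(L)|\le4\epsilon$. If $L$ and the probe are deterministic, goodness on deterministic rewards suffices.*

*Proof.* Write $D,D'$ for the two numbers and suppose $D\ge D'$. Choose $c\in[0,1/2]$ and $c'\in[0,1]$ with $c'-c=(D+D')/2$. At step 1, pay $L+c$ for $a^*$ and $c'$ for every other action. At each step $h\ge2$, pay $q_h(s)+\frac12\mathbb 1\{a=\pi_h(s)\}$.

From step 2 on, following $\pi$ earns at least $(H-1)/2$. A trajectory that deviates earns at most $(H-2)/2+1/2=(H-1)/2$. Couple any continuation with $\pi$ until its first deviation. This shows that, given the first action and reward, following $\pi$ stochastically dominates every other continuation.

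Let $w$ be the probability that the planner's policy starts with $a^*$. It does not depend on the kernel. By monotonicity and convexity, the value of this policy is at most
$$\frac{H-1}2+w\big(\rho(L+Z)+c\big)+(1-w)\Big(\max_{a\ne a^*}\rho(Z^a)+c'\Big).$$
The expressions with $w=0$ and $w=1$ are values of policies. So the planner loses at least $(1-w)(D-D')/2$ under $P$, and at least $w(D-D')/2$ under $P'$. Adding the two losses gives $D-D'\le4\epsilon$. ∎

Applying the lemma to two lotteries $L,L'$ and subtracting gives
$$\Big|\big[\rho_P(L+Z)-\rho_P(L'+Z)\big]-\big[\rho_{P'}(L+Z)-\rho_{P'}(L'+Z)\big]\Big|\le8\epsilon.\tag{2}$$

**Lemma A.2.** *If one planner is $\epsilon$-good for $\mathrm{CVaR}_\tau$ on deterministic rewards in both $P^{\rm stop}$ and $P'^{\,\rm stop}$, then $d_\tau(P,P')\le8\tau\epsilon$. In particular, $d_\square(P,P')\le8\epsilon$ when $\tau=1$.*

*Proof.* Fix $\pi\in\Pi$ and a rectangle $R$. We may assume $s_1\in B_1$. Modify $\pi$ so that it stops at any step $h<H$ with $s_h\notin B_h$. Let the probe pay $\frac12\mathbb 1\{s_H\notin B_H\}$ at step $H$ and nothing earlier.

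Then $Z=0$ with probability $P^\pi(R)$, and $Z=1/2$ otherwise. Stopping at step 1 yields $1/2$ surely, which is the largest possible payoff. Hence $D_P(0)=-(\tau\wedge P^\pi(R))/(2\tau)$, and Lemma A.1 gives the first claim. The second follows from $d_\square\le d_1$. ∎

For the rest of this appendix, fix $\pi,h,B,C$ and put $I=\mathbb 1\{s_h\in B\}$ and $J=\mathbb 1\{s_{h+1}\in C\}$. Write $\mathbb E,\mathbb E'$ for expectations under $P^\pi,P'^{\,\pi}$. We must bound $|\mathbb E[IJ]-\mathbb E'[IJ]|$.

Our probes pay one lottery at step $h$, depending on $I$, and one at step $h+1$, depending on $J$. If $h=1$, then $I$ is constant and we pay both at step 2.

### A.2. Proof of Theorem 4.3 for CVaR

Let $\eta=1/8$, and let $\xi,\xi'$ be independent fair bits. Pay $\eta(1-\xi I)$ and $\eta(1-\xi'J)$. Put
$$p=\mathbb E[IJ]/4,\qquad y=\mathbb E[I+J]/2 .$$
Then $\Pr(Z=0)=p\le1/4$, $\Pr(Z\le\eta)=y-p\le3/4$ and $\mathbb EZ=\eta(2-y)$.

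Let $m=\tau\wedge(1-\tau)$. For $\alpha\in[0,1]$, let $L_\alpha$ take the values $0,2\eta,4\eta$ with probabilities $\tau-\alpha m$, $m$ and $1-\tau-(1-\alpha)m$. The lower $\tau$-tail of $L_\alpha+Z$ consists of the event $\{L_\alpha=0\}$ and the lowest $\alpha$-fraction of $\{L_\alpha=2\eta\}$. Therefore
$$\mathrm{CVaR}_\tau(L_\alpha+Z)-\mathrm{CVaR}_\tau(L_0+Z)=\frac m\tau\Big(2\eta\alpha+\int_0^\alpha F_Z^{-1}-\alpha\,\mathbb EZ\Big)=\frac{m\eta}\tau\big(2\alpha+g(\alpha)\big),$$
where
$$g(\alpha)=\alpha y-\alpha\wedge p-\alpha\wedge(y-p).$$

Let $p',y',g'$ be the corresponding objects under $P'$. By (2), $|g-g'|\le\zeta:=64\epsilon\tau/m$ everywhere. Since $g(3/4)=-y/4$, we have $|y-y'|\le4\zeta$.

By symmetry, assume $p\le p'$. We have $g'(p')=p'y'-2p'$ and $g(p')\ge p'y-p-p'$. Thus
$$\zeta\ge p'(y-y')+p'-p\ge p'-p-\zeta .$$
It follows that $|\mathbb E[IJ]-\mathbb E'[IJ]|\le8\zeta\le512\epsilon/(1-\tau)$. ∎

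### A.3. Proof of Theorem 4.3 in General

**Step 1: a law at which $\rho$ is sensitive.** By non-additivity and $W_1$-continuity, there are independent lotteries $L,Y$ on $[0,1/4]$, with rational values and probabilities, such that $\rho(L+Y)\ne\rho(L)+\rho(Y)$. For laws on $[0,1/2]$, define
$$\Psi(Z)=\rho(L+Z)-\rho(Z).$$
This functional is Lipschitz in total variation. It equals $\rho(L)$ on constants, so $\Psi(Y)\ne\Psi(\mathbb EY)$.

Choose $k$ so that $\mathbb EY$ and all values of $Y$ are multiples of $1/(4k)$. Identify a law on this grid with its generating polynomial in $z$, so that independent sums correspond to products. Mix the law of $Y$ and the point mass at $\mathbb EY$ with the same small amount of the uniform law on the grid points in $[0,1/4]$.

This gives laws $\mu_0,\mu_1$ of degree $k$ with positive coefficients, equal means, and $\Psi(\mu_0)\ne\Psi(\mu_1)$. Their difference $\Delta=\mu_1-\mu_0$ is divisible by $(z-1)^2$.

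Let $\lambda_q=1+q(z-1)$, whose root is $z_q=1-1/q$. Fix $q\in(0,1)$ so small that $\Psi(\mu_0\lambda_q)\ne\Psi(\mu_1\lambda_q)$ and $\mu_0(z_q)\ne0$. The function $x\mapsto\Psi((\mu_0+x\Delta)\lambda_q)$ is Lipschitz and nonconstant on $[0,1]$, so it has a nonzero derivative on a set of positive measure. At most one $x$ satisfies $(\mu_0+x\Delta)(z_q)=0$.

Choose any other $x\in(0,1)$ in that set, and put
$$\mu=\mu_0+x\Delta,\qquad\nu=\mu\lambda_q,\qquad F=\Delta\lambda_q .$$
There are $c_0,y_0>0$ such that, for $|y|\le y_0$, the polynomial $\nu+yF$ is a law and
$$|\Psi(\nu+yF)-\Psi(\nu)|\ge c_0|y|.\tag{3}$$

**Step 2: nearby laws are independent sums.** Consider the map $(\tilde\mu,\tilde q)\mapsto\tilde\mu\lambda_{\tilde q}$, where $\deg\tilde\mu\le k$ and $\tilde\mu(1)=1$. Its values are polynomials of degree at most $k+1$ that equal 1 at $z=1$. Both spaces have dimension $k+1$.

The derivative at $(\mu,q)$ sends $(\dot\mu,\dot q)$ to $\dot\mu\lambda_q+\dot q(z-1)\mu$. If this polynomial vanishes, evaluating it at $z_q$ gives $\dot q=0$, and then $\dot\mu=0$. So the map is a local diffeomorphism.

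**Step 3: three probes.** Put $\alpha=\mathbb EI$, $\gamma=\mathbb EJ$, and
$$\delta_1=\mathbb E'I-\alpha,\qquad\delta_2=\mathbb E'J-\gamma,\qquad\delta_3=(\mathbb E'-\mathbb E)[(I-\alpha)(J-\gamma)].$$
These numbers and $\mathrm{Cov}_P(I,J)$ are at most 2 in absolute value. We can therefore fix $t>0$, depending only on the objects of Steps 1 and 2, so small that every polynomial paid below is a law and (3) applies. Each probe pays at most $(k+1)/(4k)\le1/2$. By (2) with $L'=0$, its $\Psi$-values under $P$ and $P'$ differ by at most $8\epsilon$.

First pay $\mu+t(I-\alpha)\Delta$ and then $\lambda_q$. The law of $Z$ is $\nu$ under $P$ and $\nu+t\delta_1F$ under $P'$. By (3), $c_0t|\delta_1|\le8\epsilon$. Paying $\lambda_q$ and then $\mu+t(J-\gamma)\Delta$ similarly gives $c_0t|\delta_2|\le8\epsilon$.

For the third probe, use Step 2 to find $(\tilde\mu,\tilde q)$ near $(\mu,q)$ with
$$\tilde\mu\lambda_{\tilde q}=\nu-t^2\,\mathrm{Cov}_P(I,J)\,F.$$
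The polynomial $F_0=F/(z-1)$ has degree at most $k$ and vanishes at 1. Pay
$$\tilde\mu+t(I-\alpha)F_0\qquad\text{and then}\qquad\lambda_{\tilde q}+t(J-\gamma)(z-1).$$
The law of $Z$ is the expectation of the product of these two polynomials. It is exactly $\nu$ under $P$. Under $P'$ it is
$$\nu+t^2\delta_3F+t\delta_1F_0\lambda_{\tilde q}+t\delta_2(z-1)\tilde\mu .$$
By (3) and the Lipschitz property, $c_0t^2|\delta_3|\le8\epsilon+C(|\delta_1|+|\delta_2|)$.

Finally, $\mathbb E'[IJ]-\mathbb E[IJ]=\delta_3+\gamma\delta_1+\alpha\delta_2$, which is therefore at most $C_\rho\epsilon$ in absolute value. All constants were determined by the values of $\rho$ on laws on $[0,1]$. ∎

## B. Proof of Planning Phase

### B.1. Proof of Theorem 4.4

Let $\mathcal E_h$ be the closed convex hull of the functions $|(\hat P_h-P_h)f|$ on $\mathcal S\times\mathcal A$, where $f\in[0,1]^{\mathcal S}$.

Fix a reward function and a nondecreasing $\Lambda$-Lipschitz $u$. For $x\in[0,h-1]$, let $\hat V_h(s,x)$ be the optimal value of $\mathbb E\,u(G)$ under $\hat P$, starting in state $s$ at step $h$ with accumulated reward $x$. Let $\hat\pi$ be the greedy policy. Let $V_h$ be either the optimal value under $P$ or the value of $\hat\pi$ under $P$.

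**Lemma B.1.** *There are $e_h\in\mathcal E_h$ such that $|V_h(s,x)-\hat V_h(s,x)|\le\Lambda H\,W_h^{P,e}(s)$ for all $h,s,x$. The same holds for the stop extensions, with $\mathcal E_h$ and $W$ still defined from $P,\hat P$, and with $W_h(\dagger)=0$.*

*Proof.* By backward induction, each $\hat V_{h+1}(s,\cdot)$ is nondecreasing and $\Lambda$-Lipschitz on $[0,h]$. Also $\hat V_{h+1}(s,0)-u(0)\in[0,\Lambda(H-h)]$. Hence there are $f,f_y\in[0,1]^{\mathcal S}$ with
$$\hat V_{h+1}(\cdot,x)=u(0)+\Lambda(H-h)f+\Lambda\int_0^xf_y\,dy .$$
Set
$$e_h=\frac{H-h}{H}\,|(\hat P_h-P_h)f|+\frac1H\int_0^h|(\hat P_h-P_h)f_y|\,dy\in\mathcal E_h .$$
Then $|(\hat P_h-P_h)\hat V_{h+1}(\cdot,x)|\le\Lambda He_h$ for all $x\in[0,h]$ simultaneously.

We now use backward induction on $h$. At step $H$ the two values agree. If the claim holds at step $h+1$, the two action values at step $h$ differ by at most $\Lambda H(e_h+P_hW^{P,e}_{h+1})$. They also differ by at most $\Lambda H$. Maximizing over actions, or evaluating at the action of $\hat\pi$, gives the claim at step $h$.

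In the stop extensions, the two models agree after a stop, so that action contributes no error. ∎

Let $\bar W$ be the maximum of $W_1^{P,e}(s_1)$ over $e\in\prod_h\mathcal E_h$. Suppose the planner selects $\hat u$ and $\hat\pi$. For every $u\in\mathcal U$,
$$\rho_P^{\hat\pi}(G)\ge\mathbb E_P^{\hat\pi}\hat u(G)\ge\max_\pi\mathbb E_{\hat P}^\pi\,\hat u(G)-\Lambda H\bar W\ge\max_\pi\mathbb E_{\hat P}^\pi\,u(G)-\Lambda H\bar W\ge\max_\pi\mathbb E_P^\pi\,u(G)-2\Lambda H\bar W .$$
Taking the supremum over $u$ shows, with or without the stop action, that
$$\text{the planner is }2\Lambda H\bar W\text{-good.}\tag{4}$$
Moreover, if $\pi\in\Pi$ is greedy in (1), then dropping the truncation gives
$$W_j^{P,e}(s)\le\mathbb E_P^\pi\Big[\sum_{h=j}^{H-1}e_h(s_h,a_h)\,\Big|\,s_j=s\Big].\tag{5}$$

**Lemma B.2.** *Let $K,\hat K$ be stochastic matrices and $\mu,\hat\mu$ nonnegative measures. Suppose the measures $Q(s,s')=\mu(s)K(s'|s)$ and $\hat Q(s,s')=\hat\mu(s)\hat K(s'|s)$ differ by at most $d$ on every set $B\times C$. Then $\sum_s\mu(s)|(\hat K-K)f(s)|\le4d$ for all $f\in[0,1]^{\mathcal S}$.*

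*Proof.* Let $\sigma(s)$ be the sign of $(\hat K-K)f(s)$. The sum equals
$$\sum_{s,s'}\sigma(s)f(s')(\hat Q-Q)(s,s')+\sum_s(\mu-\hat\mu)(s)\,\sigma(s)\hat Kf(s).$$
The first term is at most $2d$, because $\sigma$ is a difference of two indicators and $f$ is an average of indicators. The second is at most $\|\mu-\hat\mu\|_1\le2d$, by taking $C=\mathcal S$. ∎

Apply Lemma B.2 to the laws of $(s_h,s_{h+1})$. It gives $\mathbb E_P^\pi e_h\le4d_\square(P,\hat P)$ for every $\pi\in\Pi$ and $e_h\in\mathcal E_h$. By (5), $\bar W\le4Hd_\square(P,\hat P)$. Now (4) proves the theorem. ∎

### B.2. Proof of Theorem 4.5

**Concentration.** Generate the transitions of each $(h,s,a)$ from its own i.i.d. sequence. Fix $h$ and $f\in\{0,1\}^{\mathcal S}$. For every state $s$, fix an action and a count in $\{0,\dots,n\}$. Let $Y_s$ be that count times the squared error of the corresponding empirical mean of $f$, with $Y_s=0$ if the count is zero.

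The $Y_s$ are independent. Hoeffding's inequality gives $\Pr(Y_s>y)\le2e^{-2y}$, so $\mathbb E\exp(Y_s)\le3$. Hence $\Pr(\sum_sY_s>\beta)\le3^S\exp(-\beta)$. There are at most $H(2A(n+1))^S$ choices, so with probability at least $1-\delta/2$ none of the sums exceeds $\beta$. By convexity in $f$, on this event
$$|(\hat P^t_h-P_h)f|\in\mathcal W_h^t\qquad\text{for all }t,\ h\text{ and }f\in[0,1]^{\mathcal S}.\tag{6}$$

Let $p_h^t(s,a)=P^{\pi^t}(s_h=s,a_h=a)$, $\bar n_h^t=\sum_{i<t}p_h^i$ and $\iota=\log(2SAH/\delta)$. By Lemma 10 of Kaufmann et al. (2021), with probability at least $1-\delta/2$,
$$n_h^t(s,a)\ge\tfrac12\bar n_h^t(s,a)-\iota\qquad\text{for all }t,h,s,a.$$
We work on the intersection of the two events.

**$U^t$ bounds the planning error.** The sets $\mathcal W_h^t$ are closed and convex. By (6), they contain the sets $\mathcal E_h$ of the pair $(P,\hat P^t)$. Given $e\in\prod_h\mathcal W_h^t$, put
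$$\bar e_h=\tfrac12\big(e_h+|(\hat P_h^t-P_h)W_{h+1}^{P,e}|\big)\in\mathcal W_h^t .$$
Then $e_h+P_hW^{P,e}_{h+1}\le2\bar e_h+\hat P^t_hW^{P,e}_{h+1}$. Backward induction gives $W^{P,e}_h\le2W_h^{\hat P^t,\bar e}$. Thus $\bar W\le2U^t$, and $\mathrm{PLAN}(\hat P^t)$ is $4\Lambda HU^t$-good by (4).

**Some $U^t$ is small.** Put
$$g_h^t=\tfrac12\big(e_h^t+|(\hat P_h^t-P_h)W_{h+1}^{\hat P^t,e^t}|\big)\in\mathcal W_h^t .$$
Unrolling (1) along $\pi^t$ under $P$ gives $U^t\le2\sum_h\langle p_h^t,g_h^t\rangle$.

The policy $\pi^t$ uses one action in each state. Therefore
$$\sum_s\big[(\bar n_h^t+1)(g_h^t)^2\big](s,\pi^t_h(s))\le\beta':=2\beta+S(2\iota+1).$$
By the Cauchy–Schwarz inequality,
$$\langle p_h^t,g_h^t\rangle^2\le\beta'\sum_{s,a}\frac{p_h^t(s,a)^2}{\bar n_h^t(s,a)+1}.$$
Bound one factor $p_h^t(s,a)$ by $\max_\pi P^\pi(s_h=s)$. Since $x\le2\log(1+x)$ on $[0,1]$, we also have $\sum_tp_h^t/(\bar n_h^t+1)\le2\log(n+1)$ at each pair. Hence
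$$\sum_t\langle p_h^t,g_h^t\rangle^2\le2\beta'\kappa A\log(n+1).$$
A second application of Cauchy–Schwarz gives
$$\min_tU^t\le2H\sqrt{2\beta'\kappa A\log(n+1)/n}.$$
Since $\beta'=O(S\log(SAHn/\delta))$, the theorem follows. ∎

### B.3. Proof of Theorem 4.6

The lower bound follows from Lemma A.2, as in the proof of Theorem 4.1.

For the upper bound, suppose $d_\tau(P,\hat P)\le d$ for a known $d$. We may assume $d\le\tau/2$, since otherwise the claimed error exceeds $H$. Put $\sigma=\tau-d$. For every $\pi\in\Pi$ and every rectangle $R$,
$$\hat P^\pi(R)<\sigma\quad\Longrightarrow\quad|P^\pi(R)-\hat P^\pi(R)|\le d,\tag{7}$$
because neither probability is then truncated.

**The planner.** Fix a deterministic reward on the stop extension, and omit the superscript "stop". Let $b$ be the smallest maximizer on $[0,H]$ of
$$b-\sigma^{-1}\min_\pi\mathbb E_{\hat P}^\pi(b-G)^+ .$$
Return the deterministic greedy policy $\hat\pi$ for $u(x)=-(b-x)^+$. We have $\hat P^{\hat\pi}(G<b)<\sigma$. Otherwise $b>0$, and a small decrease of $b$ with $\hat\pi$ fixed would not decrease the objective.

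**A partition into unlikely events.** Under $\hat\pi$, a state sequence determines the actions and rewards. Call a sequence $(s_1,\dots,s_j)$ *heavy* if its probability under $\hat P^{\hat\pi}$ is at least $\sigma$. There are at most $1/\sigma$ heavy sequences of each length. A heavy sequence of length $H$ has $G\ge b$, so it contributes zero to $\mathbb E\,u(G)$ in both models.

Every other trajectory has a longest heavy prefix $\xi$, of some length $j<H$. We can ignore prefixes along which $\hat\pi$ stops, since their only possible continuation is heavy.

For each remaining $\xi$, consider the states $s\in\mathcal S$ for which $(\xi,s)$ is not heavy, and give $s$ the mass $\hat P^{\hat\pi}(\xi,s)$. Start with singleton groups, and merge two groups whenever both have mass below $\sigma/2$. In the end all groups have mass below $\sigma$, and at most one has mass below $\sigma/2$.

Each group $B$ defines an event $\Gamma=\{(s_1,\dots,s_j)=\xi,\ s_{j+1}\in B\}$. These events are disjoint, so there are at most $(H-1)/\sigma+2/\sigma\le2H/\sigma$ of them.

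**The error on one event.** Fix $\Gamma$, and let $x$ be the reward accumulated along $\xi$. Take $e$ from Lemma B.1. Let $\pi\in\Pi$ play the actions of $\xi$ in the first $j$ steps and be greedy in (1) afterwards. By (7), every rectangle contained in $\Gamma$ has the same probability under $P^\pi$ and $\hat P^\pi$, up to $d$.

Lemma B.2, applied to the laws of $(s_h,s_{h+1})$ restricted to $\Gamma$, gives $\mathbb E_P^\pi[\mathbb 1_\Gamma e_h]\le4d$ for $h>j$. By Lemma B.1 and (5),
$$\big|\mathbb E_P^{\hat\pi}[\mathbb 1_\Gamma u(G)]-\mathbb E_P^{\hat\pi}[\mathbb 1_\Gamma\hat V_{j+1}(s_{j+1},x)]\big|\le4H^2d .$$
Since $\hat V_{j+1}\in[-H,0]$, replacing $P$ by $\hat P$ in the second expectation changes it by at most $Hd$. The result of that replacement is $\mathbb E_{\hat P}^{\hat\pi}[\mathbb 1_\Gamma u(G)]$.

**Summing the errors.** The two expectations of $u(G)$ differ by at most $10H^3d/\sigma$. Write $\mathrm{OPT}_\sigma$ for the optimal $\mathrm{CVaR}_\sigma$. The $\mathrm{CVaR}_\sigma$ of $\hat\pi$ under $P$ is therefore at least $\mathrm{OPT}_\sigma(\hat P)-10H^3d/\sigma^2$. The same argument with the kernels exchanged gives
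$$\mathrm{OPT}_\sigma(\hat P)\ge\mathrm{OPT}_\sigma(P)-10H^3d/\sigma^2 .$$
The quantile formula gives $\mathrm{CVaR}_\tau-Hd/\tau\le\mathrm{CVaR}_\sigma\le\mathrm{CVaR}_\tau$. So the loss at level $\tau$ is at most
$$20H^3d/\sigma^2+Hd/\tau\le81H^3d/\tau^2 .$$

**Consequences.** The comparison between levels follows from $d_{\tau'}\le d_\tau$. For the last claim, let $g(p)=p\wedge\frac12$. Then
$$p=\tfrac12+g(p)-g(1-p),\qquad g(p_1+p_2)=g\big(g(p_1)+g(p_2)\big).$$
The complement of $\{s_h\in B,s_{h+1}\in C\}$ is a disjoint union of two rectangles. Hence $d_\square\le3d_{1/2}\le3d_\tau$ for $\tau\ge1/2$, which gives the lower bound. Theorem 4.4 with $\Lambda\le2$ gives the upper bound. ∎

## C. Proof of Lower Bound

### C.1. Proof of Theorem 5.1

**Construction.** Let $m$ be the largest power of two not exceeding $\min\{S-1,(\kappa-1)/\tau\}$, so that $m\ge\frac14\min\{S,\kappa/\tau\}$. Put
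$$k=\lfloor(S-1)/2\rfloor,\qquad H'=H-2-\log_2m\ge H/2,\qquad g=9\epsilon,\qquad\gamma=2g/H'.$$
State labels are reused at different steps.

Every first action leads to an absorbing safe state with probability $1-\tau$. With probability $\tau$ it leads to the root of a deterministic binary tree with $m$ leaves. In the tree, one action moves left and all others move right.

A leaf–action pair $x$ leads to the absorbing state $(j,\sigma)\in[k]\times\{\pm1\}$ with probability $(1+\gamma\sigma\theta_{x,j})/(2k)$. The last $H'$ steps are spent there. One fixed pair $x_0$ has $\theta_{x_0}=0$. The other pairs give a parameter $\theta\in\{\pm1\}^D$, where $D=(mA-1)k\ge24$. The coverability is at most $\max\{1+\tau m,2\}\le\kappa$.

By the Varshamov–Gilbert bound, there are at least $e^{D/8}$ parameters at pairwise Hamming distance at least $D/4$.

**No planner is good for two of these parameters.** Take two of them, $\theta$ and $\theta'$. At some pair $x$, they differ in at least $k/4$ coordinates. Pay 1 per step in the safe state and in the states $(j,\theta_{x,j})$. Pay $1/2$ at $x$, pay $1/2+3g/4$ at $x_0$, and pay zero elsewhere.

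The safe branch has the largest possible return. So $\mathrm{CVaR}_\tau$ equals the expected return conditional on entering the tree. After subtracting $H'/2$, the values of the leaf–action pairs are as follows.

| Pair | Under $\theta$ | Under $\theta'$ |
|---|---|---|
| $x$ | $1/2+g$ | at most $1/2+g/2$ |
| $x_0$ | $1/2+3g/4$ | $1/2+3g/4$ |
| any other | at most $g$ | at most $g$ |

A policy selects $x$ with the same probability in both models. It therefore loses at least $g/8>\epsilon$ in one of them. A successful planner thus identifies the parameter.

**Information.** Compare each model with the model $\theta=0$. An episode contains an informative transition with probability $\tau$, and the KL divergence of that transition is at most $\gamma^2$. By the chain rule, the divergence between the laws of the data is at most $n\tau\gamma^2$. Fano's inequality gives
$$\frac12\le\frac{n\tau\gamma^2+\log2}{D/8}.$$
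Since $D\ge24$, we obtain $n\ge D/(32\tau\gamma^2)$. Substituting $D$ and $\gamma$ proves the theorem. ∎

### C.2. Proof of Proposition 5.2

Let $T=H-1$ and $\lambda=d/\tau$. Consider two chains of length $T$ on $\{0,1\}$, each starting at 0 with probability $\tau$. The first chain never moves. The second moves from 0 to 1 with probability $\lambda$, and from 1 to 0 with probability $d/(1-\tau)\le\lambda$. Both are stationary, and their two-step laws differ by at most $d$ on rectangles.

There are two actions, and the first action selects one of two copies of $\{0,1\}$. One copy runs the first chain and the other runs the second. The two kernels assign the chains in opposite ways, so their cut distance is at most $d$. The reward is the current bit. The first chain has $\mathrm{CVaR}_\tau=0$.

For the second chain, put $b=\lfloor T/4\rfloor\ge T/8$ and $x=\lambda T\le1/8$. If $G<b$ and the chain moves at most once, it is at 0 at all times $b,\dots,T-b+1$. This has probability at most $\tau e^{-x/2}$. The probability of two or more moves is at most $\binom T2\cdot2d\lambda\le\tau x^2$. Hence $\Pr(G<b)\le\tau(1-x/4)$, and
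$$\mathrm{CVaR}_\tau(G)\ge b\Big(1-\frac{\Pr(G<b)}\tau\Big)\ge\frac{T^2d}{32\tau}.$$
Under one of the two kernels, any given policy selects the first chain with probability at least $1/2$. By convexity, it loses at least half of this amount. ∎

## D. Proof of Proposition 6.1

Parts (i) and (iii) use a deterministic binary tree with $N$ leaves, one of which is special. An algorithm with $n$ episodes identifies a uniformly random special leaf with probability at most $(n+1)/N$. To see this, couple it with a run in which no leaf is special. That run visits or names at most $n+1$ leaves, and the two runs agree unless the special leaf is visited. Success probability $1/2$ therefore requires $n\ge N/2-1$.

**(i)** From leaf $i$, the process moves to $(i,\sigma)$, where $\sigma$ is a fair bit. It then moves to the final state $\sigma$ if $i$ is ordinary, and to $1-\sigma$ if $i$ is special. Actions do not affect these transitions.

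Given the leaf, the law of the state at each step is the same in every model. So for any reward, the policy that picks the best leaf and then maximizes the expected immediate reward is risk-neutral optimal in all models.

Now pay the current bit in each of the last two steps. An ordinary leaf returns 0 or 2 with equal probability, so its $\mathrm{CVaR}_{1/2}$ is 0. The special leaf returns 1 surely. By convexity, a $1/4$-optimal policy chooses the special leaf with probability at least $3/4$, and so identifies it.

**(ii)** Identify the states with $\{0,1\}^{\log_2N}$. Regardless of the actions, let $s_2$ be uniform on the nonzero vectors, and let
$$P_2(y|x)=\big(1+\theta_x(-1)^{x\cdot y}\big)/N,\qquad\theta_x\in\{\pm1\}.$$
The matrix $(\theta_x(-1)^{x\cdot y})$ has orthogonal rows of norm $\sqrt N$. Its sum over $B\times C$ is therefore at most $\sqrt{N|B||C|}\le N\sqrt{N-1}$ in absolute value. Dividing by $N(N-1)$ shows that every model is within $(N-1)^{-1/2}$, in cut distance, of the kernel with $\theta=0$.

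Now draw $\theta$ uniformly. After at most $(N-1)/2$ episodes, at least half of the rows are unvisited, and their signs are still uniform. The two candidates for a row have disjoint supports. Each unvisited row thus contributes at least $1/(2(N-1))$ to the expected total variation error, for a total of at least $1/4$.

**(iii)** Each leaf leads to a final bit. The bit is 0 with probability $1/2$ at ordinary leaves, and with probability $\tau'$ at the special leaf.

Under deterministic rewards, a deterministic policy has at most two possible trajectories, each of probability at least $\tau'$. Its $\mathrm{CVaR}_{\tau'}$ is its smallest possible return, which does not depend on the model. Deterministic policies are optimal, so one planner is exact for the whole class.

At level $\tau$, pay the final bit and nothing else. The special leaf has value $(\tau-\tau')/\tau$. Every other choice, including stopping, has value at most $(\tau-\frac12)^+/\tau$. The gap is $(\tau\wedge\frac12-\tau')/\tau$. By convexity, a policy within a quarter of this gap identifies the special leaf.

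**(iv)** Take the class of all kernels whose transitions do not depend on the action. For the mean and the entropic risk, backward induction shows that it is optimal in every model to choose, at each state, the lottery with the largest value of $\rho$. With deterministic rewards, choosing the largest immediate reward is optimal for every admissible $\rho$. In both cases the planning error is zero with an empty dataset, whereas $\mathrm{est}(d_\square)>0$ when $S\ge2$. ∎
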